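# Finite-Sample Convexity of Hybrid Graph Sampling, and a Sharp Asymptotic Substitute for Non-Reversible Crawlers

Claude

*Autonomous unpublished manuscript*

Abstract—**A hybrid graph sampler queries a random node ID with probability $\alpha$ and crawls otherwise. Xu, Lee and Eun proved that its asymptotic variance is convex in $\alpha$ when the crawler is reversible. We strengthen this theorem in two directions. First, for a reversible crawler started from the uniform distribution, the exact mean squared error of $t$ samples is convex in $\alpha$ for every odd $t$, every graph and every nodal property. It satisfies a stronger differential inequality, whose best constant we find. For even $t\ge4$ the same holds outside an initial interval of $\alpha$ of length $O(\ln t/t)$, and our bound on this interval is asymptotically exact. Second, we show that convexity characterizes reversibility among lazy doubly stochastic crawlers. For the asymptotic variance of any irreducible doubly stochastic crawler, we prove a generalized convexity inequality with the optimal dependence on the sector constant. Each of our two theorems contains the original one.**

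## I. Introduction

Nodal averages of a large network are usually estimated by crawling or by guessing node IDs. Crawling yields correlated samples, while guessing wastes queries when few IDs are valid. Hybrid samplers combine the two [1], [2]. Xu, Lee and Eun [3] gave a model that charges for every failed guess. Their main result [3, Theorem 2] is that, for a symmetric crawler, the asymptotic variance is convex in the jump probability $\alpha$.

The most general result of this kind that we know is due to Andrieu and Vihola [4, Theorem 17(b)]: the asymptotic variance is convex along the segment joining any two kernels that are reversible for the same distribution. Related studies treat the asymptotic variance of time-sampled chains [5], cost-based asymptotic variance in graph sampling [6], and the distance to stationarity of additive mixtures [7].

The convexity theorems of [3], [4] concern an infinite run of a reversible chain. For a run of length $t$, it is shown in [3] that the rescaled mean squared error (MSE) is within $4\mathrm{Var}_{\mathbf u}(f)/(t(1-\lambda_2)^2)$ of its limit, where $\lambda_2$ is the second eigenvalue. On this basis the authors expect convexity to persist for large $t$. The bound, however, degenerates on slowly mixing graphs, and closeness to a convex function does not imply convexity. Moreover, their experiments concern the square root of the MSE, whose convexity does not follow from that of the MSE. Non-reversible crawlers, which can be more efficient [8], are not covered either.

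In this paper we prove convexity of the MSE itself, for a symmetric crawler with a uniform start (Theorem 1). For odd $t$ no condition on the graph is needed. For even $t$ the only obstruction is an eigenvalue within about $\ln t/t$ of $-1$, so $\lambda_2$ plays no role. The theorem gives an optimal lower bound on the curvature, from which we deduce convexity of the root MSE under a mild condition on the lag-one correlation. We also show that for general reversible mixtures, as in [4], the finite-sample statement is false for every $t\ge4$. We then drop reversibility. Convexity can now fail, and Theorem 2 gives a sharp replacement for it at the level of the asymptotic variance.

## II. Preliminaries

### A. Mathematical Background

Let $\mathcal N=\{1,\dots,n\}$ be the node set and $\mathbf u$ the uniform distribution on it. Put $\langle f,g\rangle=\frac1n\sum_i f(i)g(i)$, and let $\mathcal H$ be the space of functions with mean zero. Let $\{X_k\}$ be a Markov chain with an irreducible doubly stochastic matrix $\mathbf Q$ and with $X_1\sim\mathbf u$. We estimate $\mathbb E_{\mathbf u}(f)$ by $\hat\mu_t(f)=\frac1t\sum_{k=1}^tf(X_k)$.

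Throughout, $f$ is nonconstant and normalized so that $f\in\mathcal H$ and $\|f\|=1$. This only divides the MSE by $\mathrm{Var}_{\mathbf u}(f)$. Summing covariances gives $t\cdot\mathrm{MSE}=\langle f,F_t(\mathbf Q)f\rangle$, where

$$F_t(x)\triangleq1+2\sum_{k=1}^{t-1}\Big(1-\frac kt\Big)x^k=\frac{1+x}{1-x}-\frac{2x(1-x^t)}{t(1-x)^2}.\tag{1}$$

The powers of $\mathbf Q$ are bounded and $\mathbf I-\mathbf Q$ is invertible on $\mathcal H$. Hence the asymptotic variance is given by the same formula with $F_\infty(x)=(1+x)/(1-x)$.

### B. Crawlers

A *crawler* is an irreducible doubly stochastic matrix $\mathbf P$. It is reversible exactly when it is symmetric, and it is *lazy* if $P(i,i)\ge1/2$ for all $i$. The standard symmetric example is the Metropolis-Hastings random walk (MHRW) on a connected graph with degrees $d(i)$. It crosses an edge $(i,j)$ with probability $\min\{1/d(i),1/d(j)\}$.

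## III. Hybrid Sampling Model

We recall the model of [3] and reduce the reversible case to a question about the polynomial $F_t$.

### A. Model Description

Let $\beta\in(0,1]$ be the probability that a guessed ID is valid, and put $b=1-\beta$. A failed guess leaves the sampler in place, so the transition matrix is

$$\mathbf P_\alpha=(1-\alpha)\mathbf P+\alpha b\,\mathbf I+\frac{\alpha\beta}{n}\mathbf 1\mathbf 1^T,\qquad\alpha\in[0,1].$$

The last term vanishes on $\mathcal H$. We study

$$V_t(\alpha)\triangleq\langle f,F_t(\mathbf P_\alpha)f\rangle,$$

which is $t\cdot\mathrm{MSE}$ for finite $t$ and the asymptotic variance for $t=\infty$. Unless stated otherwise, $t$ is finite.

### B. Spectral Properties of Hybrid Sampler

Let $\mathbf P$ be symmetric, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$ and orthonormal eigenvectors $\mathbf v_i$. As in [3], let $\Lambda$ be the random variable that puts mass $\langle f,\mathbf v_i\rangle^2$ at $\lambda_i$, for $i\ge2$. Its mean $\gamma\triangleq\langle f,\mathbf Pf\rangle$ is the lag-one correlation of the crawler.

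For $i\ge2$, the vector $\mathbf v_i$ is an eigenvector of $\mathbf P_\alpha$ with eigenvalue $\lambda_i(\alpha)=(1-\alpha)\lambda_i+\alpha b$ [3, Theorem 1]. With $\Lambda_\alpha=(1-\alpha)\Lambda+\alpha b$, we therefore have

$$V_t^{(j)}(\alpha)=\mathbb E\{F_t^{(j)}(\Lambda_\alpha)(b-\Lambda)^j\},\qquad j=0,1,2.\tag{2}$$

Lemma 1: For all real $x$,

$$F_t(x)+1=2(t+1)\int_0^1(1-\tau)(1-\tau+\tau x)^{t-1}\,d\tau.\tag{3}$$

Proof: By the beta integral, the coefficient of $x^k$ on the right is $2(t+1)\binom{t-1}{k}\frac{k!(t-k)!}{(t+1)!}=2(1-k/t)$, for $0\le k\le t-1$. ■

Formula (3) is an instance of the Hermite–Genocchi formula for divided differences. It shows that $F_t''>0$ for odd $t\ge3$. This sign is also a case of Hunter's theorem [9] that complete homogeneous symmetric polynomials of even degree are positive, since $F_t''(x)=\frac4t h_{t-3}(1,1,x,x,x)$.

We need a quantitative statement that covers both parities. For $t\ge3$ define

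$$a_t\triangleq\frac{2(t-1)}{3(t-2)},\qquad
\delta_t\triangleq\begin{cases}0,&t\text{ odd},\\ \min\Big\{1,\dfrac{\ln(35t)}{t-1}\Big\},&t\text{ even}.\end{cases}$$

Lemma 2: Let $t\ge3$. Then $F_t'\ge0$ on $[-1,1]$. On $[-1+\delta_t,1]$ we have $F_t+1>0$, $F_t''>0$ and

$$(F_t')^2\le a_t\,(F_t+1)\,F_t''.\tag{4}$$

Proof: See Appendix A. ■

## IV. Finite-Sample Variance of Estimator

In this section $\mathbf P$ is symmetric. We first prove the main theorem and its sharpness. We then study the optimal $\alpha$ and compare with general reversible mixtures.

### A. Properties of Finite-Sample Variance

Define the interval

$$\mathcal A_t\triangleq\{\alpha\in[0,1]:1+\lambda_n(\alpha)\ge\delta_t\}.$$

Since $1+\lambda_n(\alpha)=(1-\alpha)(1+\lambda_n)+\alpha(2-\beta)$, it has the following properties.

- For odd $t$, $\mathcal A_t=[0,1]$ on every graph.
- For even $t$, $\mathcal A_t\supseteq[\delta_t/(2-\beta),1]$ on every graph.
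- For even $t$, $\mathcal A_t=[0,1]$ whenever $1+\lambda_n\ge\delta_t$, in particular for every lazy crawler.

**Theorem 1:** Let $\mathbf P$ be a symmetric crawler and let $t\ge3$. For every $f$, every $\beta$ and every $\alpha\in\mathcal A_t$,

$$V_t''(\alpha)\ \ge\ \frac{3(t-2)}{2(t-1)}\cdot\frac{V_t'(\alpha)^2}{V_t(\alpha)+1}.\tag{5}$$

Moreover:

(i) $V_t$ is strictly convex on $\mathcal A_t$, unless $\mathbf Pf=bf$, in which case it is constant.

(ii) On $\mathcal A_t$, the function $\ln(V_t+1)$ is convex if $t\ge4$, and $(V_t+1)^{-(t-4)/(2t-2)}$ is concave if $t\ge5$.

(iii) For each $t$ and each $\mathbf P$, the constant in (5) is the largest one valid for all $f$, $\beta$ and $\alpha\in\mathcal A_t$.

Proof: For $\alpha\in\mathcal A_t$, the variable $\Lambda_\alpha$ lies in $[-1+\delta_t,1]$. By (2), (4) and the Cauchy–Schwarz inequality,

$$|V_t'|\le\sqrt{a_t}\;\mathbb E\Big\{\sqrt{F_t(\Lambda_\alpha)+1}\,\sqrt{F_t''(\Lambda_\alpha)}\,|b-\Lambda|\Big\}\le\sqrt{a_t(V_t+1)V_t''}.$$

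This is (5).

Since $F_t''(\Lambda_\alpha)>0$, (2) gives $V_t''>0$ unless $\Lambda=b$ almost surely. The latter means $\mathbf Pf=bf$, and then $V_t\equiv F_t(b)$. This proves (i).

For (ii), put $W=V_t+1$ and $q=1/a_t-1=(t-4)/(2t-2)$. Then (5) reads $WW''\ge(1+q)W'^2$. If $q\ge0$, this gives $(\ln W)''\ge0$. If $q>0$, it also gives

$$(W^{-q})''=-qW^{-q-2}\big[WW''-(1+q)W'^2\big]\le0.$$

For (iii), take $f=\mathbf v_2$, $\alpha=1$ and $b>\lambda_2$. By (2),

$$\frac{V_t'(1)^2}{(V_t(1)+1)V_t''(1)}=\frac{F_t'(b)^2}{(F_t(b)+1)F_t''(b)}.$$

From (3), $F_t(1)+1=t+1$, $F_t'(1)=(t^2-1)/3$ and $F_t''(1)=(t^2-1)(t-2)/6$. The ratio therefore tends to $a_t$ as $\beta\to0$. ■

Letting $t\to\infty$ through odd values recovers [3, Theorem 2]. For an aperiodic crawler we have $\lambda_n>-1$, so $\mathcal A_t=[0,1]$ for all large $t$. This proves the convexity expected in [3], with a threshold that depends only on $\lambda_n$.

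Convexity can also be obtained from an arbitrary seed node. Given a total budget, guess IDs until one is valid. Then run the hybrid sampler from that node for the largest odd number of samples the budget allows. If no guess succeeds, output $f$ at the seed. The MSE of this procedure is a mixture of a constant and the functions $V_t/t$ with $t$ odd. The weights do not depend on $\alpha$, so it is convex on $[0,1]$ for every budget.

The restriction for even $t$ in Theorem 1 cannot be removed.

Proposition 1: Let $t\ge4$ be even and put $\varepsilon_t=1-(2/(t-1))^{1/(t-1)}>0$. If $f=\mathbf v_n$ and $1+\lambda_n(\alpha)\le\varepsilon_t$, then $V_t''(\alpha)<0$. In particular, if $0<\alpha_0<\varepsilon_t/(2-\beta)$, then for the MHRW on any sufficiently long odd cycle this $V_t$ is strictly concave on $[0,\alpha_0]$.

Proof: See Appendix B. ■

Both $\delta_t$ and $\varepsilon_t$ equal $(1+o(1))\ln t/t$ for even $t$. Thus the exceptional range is determined up to a factor $1+o(1)$, for every $\beta$.

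The curvature term in (5) lets us pass to the root MSE. Up to a constant factor, this is the normalized error (NRMSE) used in [3].

Corollary 1: If $t\ge4$ and $\gamma\ge-\frac{t-4}{3t-6}$, then $\sqrt{V_t}$ is convex on $\mathcal A_t$. The condition on $\gamma$ holds on every graph when the nodal property is the indicator of a set containing a fraction $p\le\frac{t-4}{4t-10}$ of the nodes.

Proof: Put $x_0=-\frac{t-4}{3t-6}\le0$. Then $\mathbb E\{\Lambda_\alpha\}=(1-\alpha)\gamma+\alpha b\ge x_0$. Jensen's inequality, the monotonicity of $F_t$ and (1) give, for $\alpha\in\mathcal A_t$,

$$V_t(\alpha)\ge F_t(x_0)\ge\frac{1+x_0}{1-x_0}=\frac{t-1}{2t-5}=\frac{a_t}{2-a_t}.$$

Hence $a_t(V_t+1)\le2V_t$. Now (5) gives $V_t'^2\le2V_tV_t''$, which says that $(\sqrt{V_t})''\ge0$.

For the indicator of a set, the lag-one covariance is at least $-p^2$ and the variance is $p(1-p)$. So $\gamma\ge-p/(1-p)\ge x_0$. ■

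Some condition is needed here, since $\sqrt{F_\infty}$ is strictly concave on $(-1,-1/2)$.

### B. Two Extreme Cases and the Optimal Jump Probability

The criteria of [3, Propositions 1 and 2] hold unchanged for a finite run of either parity. For lazy crawlers we can also compare different sample sizes.

Proposition 2: Let $\mathbf P$ be a symmetric crawler and let $t\ge3$.

(i) If $1-\lambda_2\ge\beta$, then $\alpha=0$ minimizes $V_t$ on $[0,1]$.

(ii) The value $\alpha=1$ minimizes $V_t$ on $[0,1]$ if and only if $\gamma\ge1-\beta$.

(iii) If $\lambda_n\ge0$ and $\mathbf Pf\ne bf$, then the minimizer $\alpha_t^*$ is unique, and $\alpha_3^*\le\alpha_4^*\le\dots\le\alpha_\infty^*$.

Proof: See Appendix C. ■

Under the conditions of (iii), tuning by the asymptotic variance can therefore only overestimate the best jump probability.

### C. General Reversible Mixtures

The asymptotic result of [4] needs no relation between the two kernels. At finite sample size the common eigenvectors of crawling and jumping matter.

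Proposition 3: For every $t\ge4$ there are symmetric stochastic $3\times3$ matrices $\mathbf Q_0,\mathbf Q_1$ with positive entries, and a function $f$, such that the MSE of $t$ stationary samples from $(1-\alpha)\mathbf Q_0+\alpha\mathbf Q_1$ is not convex in $\alpha$.

Proof: We use a second-order test of the kind introduced by Kraus for matrix convexity [10]. Identify $\mathcal H$ with $\mathbb R^2$ by an orthonormal basis. Put $\mathbf X=\mathrm{diag}(0,\epsilon)$, $e=(1,1)^T$ and, up to normalization, $f=(\eta\epsilon-1,1)^T$.

For small $\epsilon$ and $\theta$, the matrix that fixes $\mathbf 1$ and acts on $\mathcal H$ as $\mathbf X+\theta ee^T$ is symmetric and stochastic. It has positive entries, being close to $\mathbf 1\mathbf 1^T/3$. With $c_k=2(1-k/t)_+$, the coefficient of $\theta^2$ in $f^TF_t(\mathbf X+\theta ee^T)f$ is

$$\sum_{i,j,l\ge0}c_{i+j+l+2}\,(f^T\mathbf X^ie)(e^T\mathbf X^je)(e^T\mathbf X^lf)=2\epsilon^2(c_2\eta^2+2c_3\eta+c_4)+O(\epsilon^3).$$

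For $\eta=-c_3/c_2$, the bracket on the right equals $-4/(t^2c_2)<0$. Fix a small $\epsilon>0$, and let $\mathbf Q_0,\mathbf Q_1$ correspond to $\theta=\pm\theta_0$ with $\theta_0>0$ small. The MSE then has negative second derivative at $\alpha=1/2$. ■

## V. Non-Reversible Crawlers

Any doubly stochastic $\mathbf P$ keeps the hybrid sampler unbiased, as noted in [3]. Write $\mathbf P=\mathbf S+\mathbf A$ with $\mathbf S$ symmetric and $\mathbf A$ antisymmetric. Both parts preserve $\mathcal H$, and $\mathbf A\mathbf 1=0$.

### A. Convexity Characterizes Reversibility

Proposition 4: Let $\mathbf P$ be a lazy crawler and fix $t$ with $3\le t\le\infty$. Then $V_t$ is convex on $[0,1]$ for all $f$ and all $\beta\in(0,1]$ if and only if $\mathbf P$ is symmetric.

Proof: Sufficiency follows from Theorem 1, with a passage to the limit if $t=\infty$.

Suppose $\mathbf A\ne0$. By laziness and irreducibility, the eigenvalues of $\mathbf S$ on $\mathcal H$ lie in $[0,1)$. Some eigenvector $f\in\mathcal H$ of $\mathbf S$ has $\mathbf Af\ne0$. Choose $\beta$ so that $b$ is its eigenvalue. On $\mathcal H$ we have $\mathbf P_\alpha=b\mathbf I+(1-\alpha)(\mathbf P-b\mathbf I)$, so

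$$V_t''(1)=F_t''(b)\,\langle(\mathbf P^T-b\mathbf I)f,(\mathbf P-b\mathbf I)f\rangle=-F_t''(b)\|\mathbf Af\|^2<0.\quad■$$

### B. Generalized Convexity of Asymptotic Variance

On $\mathcal H$, the operator $\mathbf D=\mathbf I-\mathbf S$ is positive definite. A standard measure of irreversibility [11] is the sector constant

$$\kappa\triangleq\|\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}\|,$$

where the operator norm is taken on $\mathcal H$. It vanishes exactly when $\mathbf P$ is symmetric. Define

$$c(\kappa)\triangleq\max_{0\le p\le1}\frac{2\kappa^2p(1-p)^2}{1+\kappa^2p(2-p)}\ \le\ \min\Big\{1,\frac{8\kappa^2}{27}\Big\}.\tag{6}$$

The bound follows from $2(1-p)^2\le2-p$ and $p(1-p)^2\le4/27$.

**Theorem 2:** Let $\mathbf P$ be any crawler, let $c=c(\kappa)$, and put $\psi=1/(V_\infty+1)$. For every $f$, every $\beta$ and every $\alpha\in(0,1)$,

$$\alpha^2(1-\alpha)\,\psi''(\alpha)\le c\,\big[\psi(\alpha)-\alpha\psi'(\alpha)\big].\tag{7}$$

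Equivalently, with $\omega=\alpha/(1-\alpha)$, the quantity $\omega^c(1+\omega)\psi$ is a concave function of $\omega^{1+c}$. For every $\kappa>0$ and every $\beta$, the constant $c(\kappa)$ in (7) cannot be decreased.

Proof: Put $s=\beta\omega$ and $\mathbf M=\mathbf D+s\mathbf I$. On $\mathcal H$ we have $\mathbf I-\mathbf P_\alpha=(1-\alpha)(\mathbf M-\mathbf A)$. Hence $2\psi=(1-\alpha)\phi(s)$, where

$$\phi(s)\triangleq\langle f,(\mathbf M-\mathbf A)^{-1}f\rangle^{-1}.$$

Differentiating gives $2(\psi-\alpha\psi')=\phi-s\phi'$ and $2\alpha^2(1-\alpha)\psi''=s^2\phi''$. So (7) is equivalent to

$$s^2\phi''\le c\,(\phi-s\phi').\tag{8}$$

The derivative of $s^c\phi$ with respect to $s^{1+c}$ is $(\phi'+c\phi/s)/(1+c)$. This is nonincreasing exactly when (8) holds, which proves the equivalence in the statement.

We use the known formula for the symmetric part of a resolvent (see [11], [12]). With $\mathbf N=\mathbf M-\mathbf A$, the symmetric part of $\mathbf N^{-1}$ is $\mathbf N^{-1}\mathbf M\mathbf N^{-T}$. Its inverse is $\mathbf M+\mathbf A^T\mathbf M^{-1}\mathbf A$. By the Cauchy–Schwarz inequality,

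$$\phi(s)=\min_{g\in\mathcal H,\ \langle f,g\rangle=1}R_g(s),\qquad R_g(s)\triangleq\langle g,\mathbf Mg\rangle+\langle\mathbf Ag,\mathbf M^{-1}\mathbf Ag\rangle.$$

Fix $s_0>0$ and a minimizer $g$ at $s_0$. The smooth function $R_g-\phi$ is nonnegative and vanishes at $s_0$. Thus $\phi=R_g$, $\phi'=R_g'$ and $\phi''\le R_g''$ at $s_0$, and it suffices to prove (8) for $R_g$. If $\kappa=0$, then $R_g$ is affine and we are done.

Let $\kappa>0$, and let $\{e_k\}$ be an orthonormal eigenbasis of $\mathbf D$ on $\mathcal H$, with eigenvalues $d_k$. Put $w_k=\langle\mathbf Ag,e_k\rangle^2/d_k$ and $p_k=d_k/(d_k+s)$. Then

$$R_g(s)=\langle g,\mathbf Dg\rangle+s\|g\|^2+\sum_kw_kp_k,\qquad\sum_kw_k=\|\mathbf D^{-1/2}\mathbf Ag\|^2\le\kappa^2\langle g,\mathbf Dg\rangle.$$

We have $sp_k'=-p_k(1-p_k)$ and $s^2p_k''=2p_k(1-p_k)^2$. By (6),

$$\begin{aligned}s^2R_g''&=\sum_k2w_kp_k(1-p_k)^2\le c\sum_kw_k\big[\kappa^{-2}+p_k(2-p_k)\big]\\&\le c\Big[\langle g,\mathbf Dg\rangle+\sum_kw_kp_k(2-p_k)\Big]=c\,(R_g-sR_g').\end{aligned}$$

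This proves (7).

For sharpness, choose $n\ge3$ with $\theta\triangleq\kappa\tan(\pi/n)\le1$. On the $n$-cycle let $P(i,i)=1/2$ and $P(i,i\pm1)=(1\pm\theta)/4$. On the Fourier mode of frequency $\xi$, $\mathbf D$ has eigenvalue $(1-\cos\xi)/2$, and $\mathbf A$ has an eigenvalue of modulus $\theta|\sin\xi|/2$. The sector constant is therefore $\theta\cot(\pi/n)=\kappa$.

Take $f(i)=\sqrt2\cos(2\pi i/n)$, $d=(1-\cos(2\pi/n))/2$ and $p=d/(d+s)$. Then $\phi=s+d(1+\kappa^2p)$, and $s^2\phi''/(\phi-s\phi')$ is exactly the fraction in (6). As $\alpha$ ranges over $(0,1)$, so does $p$, and the maximum in (6) is attained. ■

At $\kappa=0$, Theorem 2 says that $1/(V_\infty+1)$ is concave, which implies [3, Theorem 2]. That special case also follows from the variational formula used in [4]. For $\kappa>0$, the theorem bounds the height of any hump in the variance curve.

Corollary 2: Let $\mathbf P$ be any crawler, let $0<\alpha_1<\alpha<\alpha_2<1$, and put $h=\ln\frac{\alpha_2(1-\alpha_1)}{\alpha_1(1-\alpha_2)}$. Then

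$$V_\infty(\alpha)+1\le e^{c(\kappa)h^2/8}\max\{V_\infty(\alpha_1)+1,\ V_\infty(\alpha_2)+1\}.$$

Proof: Let $\omega_1<\omega<\omega_2$ be the corresponding odds, and put $\mu=\min\{\psi(\alpha_1),\psi(\alpha_2)\}$. Let $Z$ take the values $\omega_1,\omega_2$ with $\mathbb E\{Z^{1+c}\}=\omega^{1+c}$. The concavity in Theorem 2 gives

$$(\omega^c+\omega^{1+c})\,\psi(\alpha)\ge\mu\,\big(\mathbb E\{Z^c\}+\omega^{1+c}\big).$$

The function $L(r)=\ln\mathbb E\{(Z/\omega)^r\}$ vanishes at $r=0$ and $r=1+c$. Its second derivative is the variance of a variable with range $h$, so $L''\le h^2/4$. Hence $L(c)\ge-ch^2/8$, and $\psi(\alpha)\ge\mu e^{-ch^2/8}$. ■

## VI. Numerical Examples

The following values are computed from the formulas above, without simulation.

The degree-distribution experiment of [3] uses the even sample size $t=8.5\times10^6$, for which $\delta_t<2.3\times10^{-6}$. With a uniform start, the exact MSE is therefore convex on $[2.3\times10^{-6},1]$, whatever the spectrum of the graph. By Corollary 1, so is the NRMSE of every degree class holding at most $24.9\%$ of the nodes. With one sample fewer, both statements hold on all of $[0,1]$.

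The role of parity is visible on the 5-cycle with the MHRW, $\beta=1$ and $f=\mathbf v_5$. Here $\Lambda_\alpha=-(1-\alpha)\cos(\pi/5)$. Since $F_4''(x)=2+3x$, the MSE of four samples is strictly concave for $\alpha\le0.17$. The MSEs of three and five samples are strictly convex on $[0,1]$.

## VII. Conclusion

For symmetric crawlers with a uniform start, convexity in the jump probability holds exactly at every odd sample size. At even sample sizes it holds outside a short interval, whose worst-case length we determined asymptotically. In both cases it follows from a curvature inequality with the best constant. For doubly stochastic crawlers we gave a sharp generalized convexity inequality for the asymptotic variance. We have not obtained a finite-sample version of this last inequality.

## Appendix

### A. Proof of Lemma 2

Put $m=t-1\ge2$, $z=1-x$, $Y=1-z\tau$ and

$$I_j=\int_0^1(1-\tau)\,\tau^j\,Y^{m-j}\,d\tau,\qquad j=0,1,2.$$

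By (3), with $C=2(t+1)$, we have $F_t+1=CI_0$, $F_t'=CmI_1$ and $F_t''=Cm(m-1)I_2$.

*Monotonicity.* If $t$ is even, then $m-1$ is even and $I_1>0$. If $t$ is odd, then $m-2$ is even, so $F_t''>0$ everywhere. In that case, at $x=-1$ we have $I_1=\int_0^1\tau(1-\tau)(1-2\tau)^{m-1}d\tau=0$ by symmetry. Hence $F_t'\ge0$ on $[-1,1]$ for both parities.

It remains to show that, for $x\in[-1+\delta_t,1]$,

$$I_0>0,\qquad I_2>0,\qquad I_1^2\le\tfrac23I_0I_2.\tag{9}$$

Let $J_j>0$ be the part of $I_j$ coming from the set where $Y>0$. On this set substitute $r=\tau/Y$. Then

$$Y=\frac1{1+zr},\qquad1-\tau=\frac{1-xr}{1+zr},\qquad d\tau=\frac{dr}{(1+zr)^2},$$

and therefore

$$J_j=\int_0^\infty r^j\rho(r)\,dr,\qquad\rho(r)=(1-xr)_+\,(1+zr)^{-m-3}.$$

*Case $0\le x\le1$.* Here $I_j=J_j$. The function $\rho$ is a product of two nonnegative, nonincreasing convex functions. It thus has these three properties too, and it tends to zero. Hence

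$$\rho(r)=\int(s-r)_+\,\nu(ds),$$

where $\nu=\rho''$ is a positive measure on $(0,\infty)$. This is the simplest convex case of Williamson's representation [13]. By Fubini's theorem,

$$J_0=\frac12\int s^2d\nu,\qquad J_1=\frac16\int s^3d\nu,\qquad J_2=\frac1{12}\int s^4d\nu.$$

The Cauchy–Schwarz inequality gives $J_1^2\le\frac{24}{36}J_0J_2$, which is (9).

*Case $x=-y$ with $0<y\le1-\delta_t$.* Now $z=1+y$, and

$$\rho(r)=\frac yz(1+zr)^{-m-2}+\frac1z(1+zr)^{-m-3}.$$

By the gamma integral, $\rho(r)=\int e^{-sr}\nu(ds)$ for a positive measure $\nu$. So $J_j=j!\int s^{-j-1}d\nu$, and the Cauchy–Schwarz inequality gives

$$J_1^2\le\tfrac12J_0J_2.\tag{10}$$

We also have

$$I_j=J_j+(-1)^{m-j}K_j,\qquad K_j=\int_{1/z}^1(1-\tau)\tau^j|Y|^{m-j}d\tau\ge0.$$

If $t$ is odd, then $I_0\ge J_0$, $I_2\ge J_2$ and $0\le I_1\le J_1$. So (10) implies (9).

If $t$ is even, then $m\ge3$. Using $\tau^j\le1$ in $K_j$ and $1-\tau\ge Y$ in $J_j$, we obtain

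$$K_j\le\frac{y^{m-j+2}}{z^2(m-j+1)(m-j+2)},\qquad J_j\ge\frac{j!\,(m-j+1)!}{z^{j+1}(m+2)!}.$$

Consequently,

$$\frac{K_0}{J_0}\le\frac{y^{m+2}}{z(m+1)},\qquad\frac{K_1}{J_1}\le\frac{(m+2)y^{m+1}}m,\qquad\frac{K_2}{J_2}\le\frac{z(m+1)(m+2)y^m}{2(m-1)}.$$

Since $z\le2$ and $(m+2)/(m-1)\le5/2$, each ratio is at most $\frac52ty^{t-1}$. The present case arises only when $\delta_t<1$, and then $y^{t-1}\le e^{-(t-1)\delta_t}=1/(35t)$. So each ratio is at most $1/14$. It follows that $I_0\ge\frac{13}{14}J_0$, $I_2\ge\frac{13}{14}J_2$ and $0\le I_1\le\frac{15}{14}J_1$. By (10),

$$I_1^2\le\frac{225}{338}\,I_0I_2<\frac23\,I_0I_2.\quad■$$

### B. Proof of Proposition 1

Let $0<y\le1$, $z=1+y$ and $q=y/z\le1/2$. Differentiating (1) twice, with $t$ even, gives

$$\frac{z^2}2F_t''(-y)=\frac2z-\frac1t\Big[\frac{4-2y}{z^2}+y^{t-1}\big(t(t+1)-4(t+1)q+6q^2\big)\Big].$$

The quadratic in $q$ decreases on $[0,1/2]$, so it is at least $t^2-t-\frac12$. Also $(4-2y)/z^2\ge\frac12$. Therefore

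$$\frac{z^2}2F_t''(-y)\le\frac2z-(t-1)y^{t-1},$$

which is negative when $y\ge1-\varepsilon_t$.

If $f=\mathbf v_n$ and $1+\lambda_n(\alpha)\le\varepsilon_t$, then $\lambda_n<0\le b$. By (2), $V_t''(\alpha)=F_t''(\lambda_n(\alpha))(b-\lambda_n)^2<0$.

On a cycle of odd length $n$, the MHRW has $\lambda_n=-\cos(\pi/n)$. For $\alpha\le\alpha_0$ and large $n$, we then have $1+\lambda_n(\alpha)\le1-\cos(\pi/n)+\alpha_0(2-\beta)\le\varepsilon_t$. ■

### C. Proof of Proposition 2

(i) Here $\Lambda\le b$, so $V_t'\ge0$ by (2) and Lemma 2.

(ii) Let $\ell$ be the tangent line of $F_t$ at $b\in[0,1)$. By convexity, $F_t\ge\ell$ on $[0,1]$. For $x\in[-1,0]$, the sum $\sum_{k=2}^{t-1}(1-k/t)x^k$ is alternating, with terms of decreasing modulus and a nonnegative first term. So it is nonnegative, and

$$F_t(x)\ge1+F_t'(0)x\ge\ell(0)+F_t'(b)x=\ell(x).$$

Thus $F_t\ge\ell$ on $[-1,1]$, which gives

$$V_t(\alpha)\ge V_t(1)+(1-\alpha)F_t'(b)(\gamma-b).$$

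If $\gamma\ge b$, then $\alpha=1$ is a minimizer. If $\gamma<b$, then $V_t'(1)=F_t'(b)(b-\gamma)>0$, so it is not.

(iii) Since $\lambda_n\ge0$, we have $\Lambda_\alpha\in[0,1)$. By (2), $V_t$ is strictly convex on $[0,1]$ for $3\le t\le\infty$, so its minimizer is unique.

Let $3\le t<T\le\infty$. The coefficients of $x^{k-1}$ in $F_t'$ and $F_T'$ are $c_k=2k(1-k/t)_+$ and $d_k=2k(1-k/T)_+$. For $j<k$ we have $c_jd_k\ge c_kd_j$. This is clear if $k\ge t$, and otherwise the difference is $4jk(k-j)(1/t-1/T)$. Hence, for $0\le x<y<1$,

$$F_t'(x)F_T'(y)-F_t'(y)F_T'(x)=\sum_{j<k}(c_jd_k-c_kd_j)(x^{j-1}y^{k-1}-x^{k-1}y^{j-1})\ge0.$$

So $G=F_T'/F_t'$ is positive and nondecreasing on $[0,1)$. Since $\Lambda_\alpha-b=(1-\alpha)(\Lambda-b)$,

$$V_T'(\alpha)-G(b)V_t'(\alpha)=\mathbb E\big\{(G(\Lambda_\alpha)-G(b))\,F_t'(\Lambda_\alpha)\,(b-\Lambda)\big\}\le0.$$

If $\alpha<\alpha_t^*$, then $V_t'(\alpha)<0$. Hence $V_T'(\alpha)<0$, and so $\alpha<\alpha_T^*$. This proves $\alpha_t^*\le\alpha_T^*$. ■
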